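# Variance Suppression Can Make the Adversary Friendlier: A Momentum Threshold for Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** VASSO averages past minibatch gradients so that the adversary of sharpness-aware minimization (SAM) is less friendly to other minibatches. Its guarantees concern estimation error, and leave open whether the adversary does become less friendly. We answer this question for small step sizes and radii, once the loss has plateaued. For smooth nonconvex losses with Gaussian gradient noise, we compute the loss increase achieved by any fixed, geometrically decaying filter of past gradients. With plain SGD as the base optimizer, VASSO is friendlier than SAM for every averaging parameter $\theta<1$, and it points downhill for $\theta<1/2$. With heavy-ball momentum $\mu$, averaging can beat SAM if and only if $\mu>1/2$. For $\mu=0.9$, the best parameter is $\theta\approx0.34$. These constants are exact when the noise covariance commutes with the Hessian, and the thresholds otherwise move by $O(1/r)$, where $r$ is the effective rank of the noise. Finally, on a quadratic, VASSO estimates sharpness with vanishing relative error only when its adversary *lowers* the loss by about 62% of that sharpness.

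## 1 Introduction

SAM seeks flat minima by taking each descent step with a gradient evaluated at an adversarially perturbed model [2]. The perturbation comes from a single minibatch, so it may lower the loss on other data. Li, Zhang and Giannakis call this a *friendly adversary* [1]. Their remedy, VASSO, perturbs along an exponential moving average (EMA) of minibatch gradients. They bound the mean-square error (MSE) of this average and the error of the resulting sharpness estimate, and they report improved test accuracy.

This leaves a direct question: *does VASSO's adversary raise the loss on other minibatches more than SAM's does?*

It would if the averaged gradients were fresh samples at the current model. However, the optimizer has already stepped against each of them. The noise in an old gradient has displaced the model, and the current full gradient points back along that displacement. This effect is too small to appear in an MSE bound. On a plateau, it is nevertheless as large as the signal that the adversary is looking for.

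Our contributions are as follows.

- **A law for all lags.** On a plateau, the inner product between the full gradient and a minibatch gradient of age $k$ averages to $2\mu^k-1$ times the squared gradient norm. This needs neither convexity nor Gaussian noise (Theorem 1).
- **A phase diagram for friendliness.** For normalized adversaries, we find the loss increase up to and including the first term that depends on the filter (Theorem 2). Saddles and degenerate minima are allowed. The formula determines when averaging helps, when it points downhill, and how it should be tuned (Corollary 1).
- **Stability does not certify hostility.** On a high-dimensional quadratic, every tuning that makes the MSE bound of [1] vanish gives a friendly adversary with probability tending to one (Theorem 3).

The closest earlier results treat a single lag under strong convexity [5], [6], or observe the negative correlation experimentally [4]. Section 5 gives details.

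**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $H(x):=\nabla^2f(x)$. We use $0^0=1$. Constants in $O(\cdot)$, and those written $C$, do not depend on $T$, $\eta$, $\rho$ or the lag.

## 2 The setup, the certificate, and the gap

### 2.1 The setup

Let $g_t(\cdot)$ be the minibatch gradient at iteration $t$ of a loss $f:\mathbb R^n\to\mathbb R$. Fix $x_0$ and $\mu\in[0,1)$, set $v_{-1}=0$, and iterate

$$
v_t=\mu v_{t-1}+(1-\mu)\,g_t(x_t+\epsilon_t),\qquad x_{t+1}=x_t-\eta v_t. \tag{1}
$$

The perturbation $\epsilon_t$ may depend on everything observed up to and including $g_t$, subject to $\|\epsilon_t\|\le\rho$. The case $\mu=0$ is the algorithm analyzed in [1].

A *filter* is a fixed nonzero sequence $w=(w_k)_{k\ge0}$ with $|w_k|\le Cq^k$ for some $q<1$. It defines

$$
d_t^w=\sum_{k=0}^t w_k\,g_{t-k}(x_{t-k}),\qquad u_t^w=\frac{d_t^w}{\|d_t^w\|},\qquad W(z)=\sum_{k\ge0}w_kz^k,
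$$

with $u_t^w=0$ if $d_t^w=0$. The associated adversary is $\rho u_t^w$. Three examples follow.

| Method | $W(z)$ | $\sum_k w_k^2$ |
|---|---|---|
| SAM [2] | $1$ | $1$ |
| VASSO [1] | $\theta/(1-(1-\theta)z)$ | $\theta/(2-\theta)$ |
| F-SAM [3], projection constant 1 | $1-(1-\lambda)/(1-\lambda z)$ | $2\lambda^2/(1+\lambda)$ |

**Assumption 1** (smooth loss). $f\ge f^*$, $\|H(x)\|\le L$, and $H$ is Lipschitz.

**Assumption 2** (minibatches). The maps $g_t$ are identically distributed, and each is independent of the past. They satisfy $\mathbb Eg_t(x)=\nabla f(x)$ and $\mathbb E\|g_t(x)-\nabla f(x)\|^4\le\sigma^4$. Each $g_t$ has a Lipschitz constant $\ell_t$ with $\mathbb E\ell_t^2\le L^2$.

Write $\Sigma(x)$ for the covariance of $g_t(x)$. We let the horizon $T$ grow through even integers, with

$$
\eta\to0,\qquad \eta^2T\ge\eta_0^2>0,\qquad 0<\rho=o(\sqrt\eta). \tag{2}
$$

This includes the schedule $\eta=\eta_0/\sqrt T$, $\rho=\rho_0/\sqrt T$ of [1]. Averages are taken over the second half of the run:

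$$
\bar{\mathbb E}X_t:=\frac2T\sum_{t=T/2}^{T-1}\mathbb EX_t,\qquad G:=\bar{\mathbb E}\|\nabla f(x_t)\|^2,\qquad D:=\frac{\mathbb Ef(x_{T/2})-\mathbb Ef(x_T)}{\eta T/2}.
$$

**Definition 1** (plateau). The run is on a *plateau* if $D=o(\eta)$.

Under the schedule of [1], this says only that the expected loss changes by $o(1)$ over the second half of the run. It holds, for example, under the Polyak–Łojasiewicz inequality; see the remark after Lemma 1.

### 2.2 The certificate

For VASSO, Theorem 2 of [1] states that

$$
\mathbb E\|d_t-\nabla f(x_t)\|^2\le\theta\sigma^2+O\big(\sigma^2\theta^{-2}T^{-1/2}\big). \tag{3}
$$

Friendliness is then assessed through $\delta$-stability. After the inner maximization in that definition is carried out, the smallest admissible $\delta$ is

$$
\delta_t=\rho\,\mathbb E\big|\,\|d_t\|-\|\nabla f(x_t)\|\,\big|. \tag{4}
$$

### 2.3 The gap

The quantity (4) does not change when $d_t$ is replaced by $-d_t$. We therefore measure friendliness directly.

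**Definition 2** (gain). The *gain* of a filter is $\mathcal G(w):=\bar{\mathbb E}[f(x_t+\rho u_t^w)-f(x_t)]$.

This is the expected loss increase on an independent minibatch. A smaller gain means a friendlier adversary.

To see why averaging may fail, take $\mu=\rho=0$. Then $g_{t-k}(x_{t-k})=(x_{t-k}-x_{t-k+1})/\eta$, and summation by parts rewrites VASSO's slope as

$$
d_t=\theta g_t(x_t)+\frac\theta\eta(\bar x_t-x_t),\qquad \bar x_t=(1-\theta)\bar x_{t-1}+\theta x_t,\quad \bar x_0=x_0.
$$

The memory term points toward the weight-averaged model. During descent, that model lags behind and has a higher loss. On a plateau, weight averaging typically lowers the loss [10].

## 3 Variance suppression on a plateau

All results in this section hold along (1), whichever adversary drives it. In particular, VASSO and SAM can be compared at the same iterates, including VASSO's own.

### 3.1 A law for all lags

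Put $\kappa:=\eta^{3/2}+\rho\sqrt\eta$, which is $o(\eta)$.

**Theorem 1** (lag law). *Under Assumptions 1–2 and (2), uniformly in $0\le k\le T/2$,*

$$
\bar{\mathbb E}\langle\nabla f(x_t),g_{t-k}(x_{t-k})\rangle=(2\mu^k-1)G+2(1-\mu^k)D+O(k^2\kappa). \tag{5}
$$

*Consequently, every filter satisfies*

$$
\begin{aligned}
\bar{\mathbb E}\langle\nabla f(x_t),d_t^w\rangle&=\big(2W(\mu)-W(1)\big)G+2\big(W(1)-W(\mu)\big)D+O(\kappa),\\
\bar{\mathbb E}\|d_t^w\|^2&=\|w\|^2\,\bar{\mathbb E}\operatorname{tr}\Sigma(x_t)+O(\sqrt\eta).
\end{aligned}
$$

During noiseless descent, $D\approx G$, and gradients of every fixed age point uphill. On a plateau, the term in $D$ disappears. Without momentum, the current gradient then contributes $+G$ and *each older gradient contributes $-G$*. VASSO's total is $(2\theta-1)G+o(\eta)$.

Momentum delays the reversal. After $k$ steps, only a fraction $1-\mu^k$ of a gradient's eventual displacement has been applied. The gradient remains an ascent direction until half has been applied.

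### 3.2 The gain of the normalized adversary

Normalization makes the adversary a nonlinear function of the noise. To handle it, we add the following conditions.

**Assumption 3** (Gaussian noise and confinement).

(a) $f\in C^4$ and $\liminf_{\|x\|\to\infty}\|\nabla f(x)\|>0$.

(b) $g_t(x)=\nabla f(x)+A(x)\zeta_t$, where the $\zeta_t$ are standard Gaussian vectors and $A$ is bounded and Lipschitz. Moreover, $\inf_x\operatorname{tr}\Sigma(x)>0$, and $\operatorname{tr}\Sigma(x)\ge r\|\Sigma(x)\|$ for some $r>2$.

(c) $H(x)\Sigma(x)\ne0$ at every critical point.

The covariance may be singular, anisotropic and state dependent. Critical points need not be isolated or be minima.

**Theorem 2** (gain of a filter). *Suppose that Assumptions 1–3 and (2) hold and that the run is on a plateau. There are numbers $P$, $R$, $\chi$, depending on the run but not on the filter being evaluated, such that every filter satisfies*

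$$
\boxed{\ \mathcal G(w)=\rho\eta P\,\Gamma_\chi(w)+\frac{\rho^2}2R+o(\rho\eta),\qquad
\Gamma_\chi(w):=\frac1{\|w\|}\sum_{k\ge0}w_k\big[1-2\chi(1-\mu^k)\big].\ } \tag{6}
$$

*The first term is the linear one: $\bar{\mathbb E}\langle\nabla f(x_t),u_t^w\rangle=\eta P\,\Gamma_\chi(w)+o(\eta)$. Here $|R|\le L$, $P=O(1)$, and $\liminf P\ge p_0$ for some $p_0>0$ depending only on $f$ and $\Sigma$. Also,*

$$
1-1/r\le\chi\le1.
$$

*One can take $\chi=1$ if $H$ and $\Sigma$ commute at the critical points.*

SAM has $\Gamma_\chi=1$, and the curvature term $\rho^2R/2$ is common to all filters. The comparison with SAM is therefore decided by $\Gamma_\chi$. For VASSO,

$$
\Gamma_\chi(\theta)=\sqrt{\frac{2-\theta}\theta}\left(1-\frac{2\chi(1-\mu)(1-\theta)}{1-\mu(1-\theta)}\right). \tag{7}
$$

The first factor is the benefit of variance suppression. The second is the cost of reusing gradients that have already moved the model.

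**Corollary 1** (phase diagram). *Let $\chi\in(1/2,1]$ and $\mu_c:=1-1/(2\chi)$.*

*(i) If $\mu\le\mu_c$, every filter with nonnegative weights has $\Gamma_\chi(w)\le w_0/\|w\|$. In particular, VASSO has $\Gamma_\chi(\theta)\le\sqrt{\theta(2-\theta)}<1$ for all $\theta\in(0,1)$.*

*(ii) If $\mu>\mu_c$, then $\Gamma_\chi(\theta)>1$ for all $\theta<1$ sufficiently close to 1.*

*(iii) VASSO points downhill, meaning $\Gamma_\chi(\theta)<0$, exactly when*

$$
\theta<\theta_c:=\frac{(2\chi-1)(1-\mu)}{1+(2\chi-1)(1-\mu)}.
$$

*(iv) For $\chi=1$, we have $\mu_c=1/2$ and $\theta_c=(1-\mu)/(2-\mu)$. If also $\mu>1/2$, the unique maximizer of (7) is*

$$
\theta^\star=\frac{1-\mu}{\sqrt{3+2\mu}-1-\mu}.
$$

Since $\chi\ge1-1/r>1/2$, part (i) always applies to plain SGD. For the algorithm analyzed in [1], we obtain

$$
\mathcal G(\text{VASSO})\le\mathcal G(\text{SAM})-\big(1-\sqrt{\theta(2-\theta)}-o(1)\big)\,p_0\,\rho\eta .
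$$

No other nonnegative averaging scheme beats SAM in this case. Suppose further that $\theta<(r-2)/(2r-2)$ and that $\rho/\eta$ is below a sufficiently small constant. Then $\mathcal G(\text{VASSO})<0$ for large $T$, so the adversary lowers the loss on average.

### 3.3 Further consequences

**Tuning.** The table evaluates (7) at $\chi=1$. Entries above 1 beat SAM, and negative entries point downhill.

| | $\theta=0.9$ | $\theta=0.4$ | $\theta=0.2$ | $\theta=0.05$ |
|---|---|---|---|---|
| $\mu=0$ | 0.88 | −0.40 | −1.80 | −5.62 |
| $\mu=0.5$ | 0.99 | 0.29 | −1.00 | −5.06 |
| $\mu=0.9$ | 1.08 | 1.48 | 1.29 | −1.94 |

For $\mu=0.9$, the optimum is $\theta^\star\approx0.344$, with $\Gamma_1\approx1.49$. The value $\theta=0.4$, selected in several experiments of [1], is within 1% of this gain factor. The same value points downhill when momentum is removed.

**The best average.** By Cauchy–Schwarz, the best nonnegative filter is $w_k\propto[1-2\chi(1-\mu^k)]_+$. For $\chi=1$ and $\mu=0.9$, it attains $\Gamma_1\approx1.54$. A well-tuned EMA is thus nearly optimal among averages.

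**F-SAM.** F-SAM subtracts an EMA in order to remove the full-gradient component. Its orthogonality lemma assumes that the EMA is unbiased [3, Lemma 1]. On a plateau, (6) instead gives

$$
\Gamma_\chi=\chi\sqrt{2(1+\lambda)}\,\frac{1-\mu}{1-\lambda\mu}>0 .
$$

For $\mu=0$, $\chi=1$ and $\lambda$ near 1, the subtraction nearly doubles that component. VASSO with $\theta=\theta_c$ removes it to leading order.

## 4 Stability can come at the price of hostility

Theorem 2 keeps $\theta$ fixed and concerns averages. We now let $\theta$ shrink, as (3) recommends, and examine a single iteration.

Let $f(x)=\|x\|^2/2$ and $g_t(x)=x+\xi_t$, with independent $\xi_t\sim N(0,\sigma^2I/n)$ and fixed $\sigma>0$. This problem satisfies the assumptions of [1] with constants independent of $n$. Run VASSO from $x_0=0$ with $\mu=0$, $\eta=\eta_0/\sqrt T$ and $\rho=\rho_0/\sqrt T$. At $t=T-1$, consider the fraction of the true sharpness that the adversary attains:

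$$
\mathcal R:=\frac{f(x_t+\epsilon_t)-f(x_t)}{\max_{\|\epsilon\|\le\rho}f(x_t+\epsilon)-f(x_t)}.
$$

**Theorem 3** (stable but friendly). *Let $T\to\infty$, with $n\ge\sqrt T$ and $\theta=\theta_T\in[T^{-2/3},1]$.*

*(i) If $\theta\to0$, then $\mathcal R\big/\sqrt{\eta/(\eta+\theta)}\to-1$ in probability.*

*(ii) The relative error $\delta_t/(\rho\,\mathbb E\|\nabla f(x_t)\|)$ tends to zero if and only if $\theta/\eta\to\varphi:=(1+\sqrt5)/2$. In that case, $\mathcal R\to-1/\varphi\approx-0.618$ in probability.*

Part (i) covers every choice of $\theta$ for which the bound (3) tends to zero. Part (ii) shows that the best $\delta$-stability is reached by a slope of the correct length that points substantially downhill.

## 5 Other related works

**Correlations of stochastic gradients.** Pflug's convergence diagnostic uses the negative inner product of consecutive gradients at stationarity. Pesme, Dieuleveut and Flammarion [5] describe its history and compute this inner product for strongly convex losses. Their formula corresponds to $k=1$, $\mu=0$ in (5). Chee and Li [6] show that large momentum can make the statistic positive, and (5) locates the sign change at $\mu=1/2$. Theorem 1 extends these findings to all lags, nonconvex losses and perturbed updates.

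**Equilibrium identities.** Lemma 2 below is a finite-horizon version of Yaida's fluctuation–dissipation relations [7]. Lyapunov equations for the stationary covariance are standard near a strongly convex minimum [8], and other scaling limits arise at flat minima [9]. Lemma 5 works with the gradient instead of the iterate, which allows arbitrary compact critical sets.

**SAM with memory.** Becker, Altrock and Risse [4] observed that the momentum buffer has negative cosine with the next gradient. They therefore perturb against it, and they note that the positive direction leads back toward past iterates. Theorem 1 quantifies their observation: on a plateau, $\bar{\mathbb E}\langle\nabla f(x_t),v_{t-1}\rangle=-\frac{1-\mu}{1+\mu}G+o(\eta)$. EMASAM perturbs away from an average of the weights [11]. To our knowledge, the gain formula (6) and the resulting thresholds are new.

## 6 Concluding remarks

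On a plateau, whether variance suppression makes the adversary less friendly depends on the base optimizer. It never does with plain SGD, and it can once heavy-ball momentum exceeds a threshold near $1/2$. The reversal is invisible to both (3) and (4), and it does not contradict either guarantee.

The results have limits. They require $\rho=o(\sqrt\eta)$, so they do not cover a fixed radius. Theorem 2 assumes Gaussian noise, and adaptive optimizers are not treated. We ran no experiments, and we make no claim about generalization, which need not improve with the gain [3].

## Appendix A: Missing proofs

Let $\mathcal F_t$ contain all randomness before iteration $t$. Define

$$
a_t=\nabla f(x_t),\qquad \xi_t=g_t(x_t)-a_t,\qquad b_t=g_t(x_t+\epsilon_t)-\xi_t .
$$

These vectors and $v_t$ are zero at negative times. We have $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\|b_t-a_t\|\le\ell_t\rho$. The usual auxiliary sequence for momentum [12], $y_t=x_t-\frac{\mu\eta}{1-\mu}v_{t-1}$, is $\mathcal F_t$-measurable and satisfies

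$$
y_{t+1}=y_t-\eta(\xi_t+b_t).
$$

Write $\|X_t\|_*=(\bar{\mathbb E}\|X_t\|^2)^{1/2}$. Throughout, $\eta$ is sufficiently small.

### A.1 Useful lemmas

Lemmas 1–3 use Assumptions 1–2 and (2).

**Lemma 1.** *Uniformly in $j\ge0$, we have $\|a_{t-j}\|_*+\|b_{t-j}\|_*=O(\sqrt\eta)$ and $\|v_{t-j}\|_*=O(1)$. Moreover,*

$$
\max_{t\le T}\mathbb E\|a_t\|^2=O(\eta^2T),\qquad \max_{t\le T}\mathbb E\|x_t-y_t\|^2=O(\eta^4T).
$$

*Proof.* Apply the descent lemma to $y_t$, and use $2\langle p,b\rangle=\|p\|^2+\|b\|^2-\|p-b\|^2$ with $p=\nabla f(y_t)$ and $b=b_t$. Since $\rho^2\le\eta$, this gives

$$
\mathbb Ef(y_{t+1})\le\mathbb Ef(y_t)-\frac\eta2\mathbb E\|\nabla f(y_t)\|^2-\frac\eta4\mathbb E\|b_t\|^2+C\eta^2+\eta L^2\mathbb E\|x_t-y_t\|^2. \tag{8}
$$

Jensen's inequality gives

$$
\mathbb E\|v_{t-1}\|^2\le2(1-\mu)\sum_{j\ge1}\mu^{j-1}\big(\sigma^2+\mathbb E\|b_{t-j}\|^2\big). \tag{9}
$$

Sum (8) and use (9) to absorb its last term. For every $\tau\le T$,

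$$
\mathbb Ef(y_\tau)-f^*+\frac\eta8\sum_{t<\tau}\mathbb E\|b_t\|^2\le f(x_0)-f^*+C\eta^2\tau\le C\eta^2T .
$$

This proves the averaged bounds for $b$, and hence for $a$ and $v$.

It also gives $\mathbb E\|\nabla f(y_t)\|^2\le2L(\mathbb Ef(y_t)-f^*)\le C\eta^2T$. With $m=\max_{t\le T}\mathbb E\|x_t-y_t\|^2$, we obtain $\mathbb E\|b_t\|^2\le C(\eta^2T+m)$. Then (9) gives $m\le C\eta^2(\eta^2T+m)$, and the remaining bounds follow. ∎

Two consequences will be used repeatedly. For $0\le j\le k\le T/2$ and $|\phi|\le C(1+\|\nabla f\|^2)$,

$$
\|x_{t-j}-x_{t-k}\|_*=O(k\eta),\qquad \bar{\mathbb E}\phi(x_{t-k})=\bar{\mathbb E}\phi(x_t)+O(k\eta^2). \tag{10}
$$

The second holds because the two averages differ in at most $2k$ terms.

*Remark.* Take the schedule of [1], and suppose that $\|\nabla f\|^2\ge2c(f-\inf f)$ for some $c>0$. Then (8) and Lemma 1 give

$$
\mathbb Ef(y_{t+1})-\inf f\le(1-c\eta)(\mathbb Ef(y_t)-\inf f)+O(\eta^2).
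$$

Hence $\mathbb Ef(x_t)-\inf f=O(\eta)$ for $t\ge T/2$, and the run is on a plateau.

**Lemma 2** (balance). *Let $\Phi$ have a bounded Lipschitz Hessian and satisfy $\|\nabla\Phi\|\le C\|\nabla f\|$. Then*

$$
\bar{\mathbb E}\langle\nabla\Phi(x_t),a_t\rangle=\frac\eta2\bar{\mathbb E}\operatorname{tr}(\nabla^2\Phi\,\Sigma)(x_t)+\frac{\mathbb E\Phi(x_{T/2})-\mathbb E\Phi(x_T)}{\eta T/2}+O(\kappa).
$$

*Proof.* Expanding first in $b_t$ and then in $\xi_t$ gives

$$
\begin{aligned}
\Phi(y_{t+1})-\Phi(y_t)={}&-\eta\langle\nabla\Phi(y_t),\xi_t+b_t\rangle+\frac{\eta^2}2\xi_t^\top\nabla^2\Phi(y_t)\xi_t\\
&+O\big(\eta^3\|\xi_t\|^3+\eta^2\|\xi_t\|\|b_t\|+\eta^2\|b_t\|^2\big).
\end{aligned}
$$

Average and divide by $\eta$. The term linear in $\xi_t$ vanishes, and the remainder is $O(\eta^{3/2})$.

Since $\|x_t-y_t\|_*=O(\eta)$, replacing $y_t$ by $x_t$ in the derivatives costs $O(\eta^{3/2})$. Replacing $b_t$ by $a_t$ then costs $O(\rho\sqrt\eta)$. At the two endpoints,

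$$
\mathbb E|\Phi(y_\tau)-\Phi(x_\tau)|\le C\,\mathbb E\big(\|a_\tau\|\|x_\tau-y_\tau\|+\|x_\tau-y_\tau\|^2\big)=O(\eta^3T),
$$

which contributes $O(\eta^2)$. ∎

The choice $\Phi=f$ yields

$$
G=\frac\eta2\bar{\mathbb E}\operatorname{tr}(H\Sigma)(x_t)+D+O(\kappa). \tag{11}
$$

**Lemma 3** (response to past noise). *For $1\le k\le T/2$,*

$$
a_t-a_{t-k}=-\eta H(x_{t-k})\sum_{j\ge1}c_{jk}\xi_{t-j}+e_t,\qquad \|e_t\|_*=O(k^2\eta^{3/2}),
$$

*where $c_{jk}\ge0$, $\sum_jc_{jk}=k$, and $c_{jk}=1-\mu^j$ for $j\le k$.*

*Proof.* Set $c_{jk}=(1-\mu)\sum_{i=1}^{\min(j,k)}\mu^{j-i}$. Unrolling (1) gives $x_t=x_{t-k}-\eta\Xi-\eta B$, where $\Xi=\sum_jc_{jk}\xi_{t-j}$ and $B=\sum_jc_{jk}b_{t-j}$. Thus $\|e_t\|\le L\eta\|B\|+C\eta^2\|\Xi\|^2$. Now use $\|B\|_*=O(k\sqrt\eta)$ and $\mathbb E\|\Xi\|^4\le k^4\sigma^4$. ∎

The next two lemmas also use Assumption 3. Let $U(p)=p/\|p\|$. For $z\sim N(0,\Sigma(x))$, define

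$$
F_x(b)=\mathbb EU(b+z),\qquad M(x,b)=\mathbb E\nabla U(b+z),\qquad M(x)=M(x,0),\qquad m(x)=\mathbb E\|z\|^{-1}.
$$

**Lemma 4** (normalizing a Gaussian). *The following hold uniformly in $x$ and $b$.*

*(i) $\mathbb P(\|b+z\|\le\tau)\le C\tau^3$. In particular, $\mathbb E\|b+z\|^{-2}\le C$.*

*(ii) $F_x(0)=0$. The Jacobian of $F_x$ is $M(x,b)$, which is bounded and is Lipschitz in $b$. Also, $\mathbb E[U(b+z)z^\top]=M(x,b)\Sigma(x)$.*

*(iii) $M(x)$ is continuous and is a nonincreasing matrix function of $\Sigma(x)$. It satisfies $(1-1/r)\,m(x)I\preceq M(x)\preceq m(x)I$, and $m(x)\ge1/\sigma$.*

*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma(x)$. Then $\lambda_3\ge(1-2/r)\operatorname{tr}\Sigma/n$, which is bounded away from zero. The projection of $z$ on the top three eigenvectors therefore has a uniformly bounded density. This proves (i).

We have $\nabla U(p)=(I-U(p)U(p)^\top)/\|p\|$ and $\|\nabla^2U(p)\|\le C\|p\|^{-2}$. Any fixed segment, translated by $z$, almost surely avoids the origin. Integrating along segments and using (i) proves the claims about the Jacobian. Symmetry gives $F_x(0)=0$, and Gaussian integration by parts gives the last identity in (ii).

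For (iii), use

$$
\|z\|^{-1}=\int_0^\infty(\pi s)^{-1/2}e^{-s\|z\|^2}ds,\qquad \|z\|^{-3}=\int_0^\infty2s(\pi s)^{-1/2}e^{-s\|z\|^2}ds .
$$

With $\varrho(s)=(\pi s)^{-1/2}\det(I+2s\Sigma)^{-1/2}$, Gaussian integration gives

$$
m=\int_0^\infty\varrho(s)\,ds,\qquad M=\int_0^\infty\varrho(s)(I+2s\Sigma)^{-1}ds .
$$

This proves continuity, monotonicity and $M\preceq mI$. The eigenvalues $m_i$ of $M$ satisfy

$$
m-m_i=\int_0^\infty\varrho(s)\frac{2s\lambda_i}{1+2s\lambda_i}\,ds\ge\frac{\lambda_i}{\lambda_1}(m-m_1).
$$

Since $\operatorname{tr}M=(n-1)m$, summing over $i$ gives $m\ge r(m-m_1)$. Finally, $m\ge1/\mathbb E\|z\|\ge1/\sigma$. ∎

Define

$$
P=\eta^{-1}\bar{\mathbb E}[a_t^\top M(x_t)a_t],\qquad Q=\tfrac12\bar{\mathbb E}\operatorname{tr}(HM\Sigma)(x_t).
$$

Both are $O(1)$.

**Lemma 5** (equilibrium of the gradient). *On a plateau,*

$$
\bar{\mathbb E}\big[\|a_t\|^2\min(1,\|a_t\|)\big]=o(\eta),\qquad \liminf P\ge p_0>0,
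$$

*where $p_0$ depends only on $f$ and $\Sigma$. Every limit point of $Q/P$ lies in $[1-1/r,1]$. If $H$ and $\Sigma$ commute at the critical points, then $Q/P\to1$.*

*Proof.* It suffices to prove the claims along a further subsequence of an arbitrary subsequence.

*Step 1: limit measures.* Let $\nu_\eta$ be the law of $x_t$ for $t$ uniform in $\{T/2,\dots,T-1\}$. Define the positive semidefinite matrix-valued measure

$$
\Lambda_\eta(dx)=\eta^{-1}\nabla f(x)\nabla f(x)^\top\nu_\eta(dx).
$$

Its total trace is $G/\eta=O(1)$. By Assumption 3(a), the sets $\{\|\nabla f\|\le2\gamma\}$ are compact for small $\gamma$. Markov's inequality shows that $\nu_\eta$ concentrates near the compact critical set $Z$.

Pass to a subsequence on which $\nu_\eta\to\nu$ weakly and $\Lambda_\eta\to\Lambda$ vaguely. Then $\nu(Z)=1$. By (11) and the plateau condition,

$$
\operatorname{tr}\Lambda(\mathbb R^n)\le\lim G/\eta=\tfrac12\int\operatorname{tr}(H\Sigma)\,d\nu. \tag{12}
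$$

*Step 2: a Lyapunov equation on $Z$.* Let $B(x)$ be a smooth symmetric matrix field. Let $\psi$ be smooth, equal to 1 on $[0,1]$ and to 0 on $[4,\infty)$. Apply Lemma 2 to the compactly supported $C^3$ function

$$
\Phi=\psi(\|\nabla f\|^2/\gamma^2)\,\nabla f^\top B\,\nabla f .
$$

We have $|\Phi|\le C\gamma^2$, and $\nabla^2\Phi=2HBH$ on $Z$. Moreover, $\langle\nabla\Phi,\nabla f\rangle=\nabla f^\top J_\gamma\nabla f$, where

$$
J_\gamma=\psi\cdot(BH+HB+\partial_{\nabla f}B)+2\gamma^{-2}\psi'\cdot(\nabla f^\top H\nabla f)\,B
$$

and $\partial_{\nabla f}B$ is the derivative of $B$ along $\nabla f$. The field $J_\gamma$ is continuous, compactly supported, and bounded uniformly in small $\gamma$. It converges pointwise to $(BH+HB)\mathbf 1_Z$ as $\gamma\to0$.

Divide the identity of Lemma 2 by $\eta$, and let $\eta\to0$ with $\gamma$ fixed. Since $\eta^2T\ge\eta_0^2$, the endpoint term is $O(\gamma^2)$. Letting $\gamma\to0$ now gives

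$$
\int_Z\operatorname{tr}\big((BH+HB)\,d\Lambda\big)=\int\operatorname{tr}(BH\Sigma H)\,d\nu .
$$

Let $V\succeq0$ and $p\ge0$ be the densities of $\Lambda|_Z$ and $\nu$ with respect to $\nu'=\nu+\operatorname{tr}\Lambda|_Z$. Since $B$ is arbitrary, $HV+VH=pH\Sigma H$ holds $\nu'$-almost everywhere. In an eigenbasis of $H(x)$, with eigenvalues $h_i$, this reads

$$
(h_i+h_j)V_{ij}=p\,h_ih_j\Sigma_{ij}. \tag{13}
$$

*Step 3: flat and unstable directions.* For $h_i\ne0$, (13) gives $V_{ii}=ph_i\Sigma_{ii}/2$. Therefore

$$
\operatorname{tr}\Lambda(Z)=\tfrac12\int\operatorname{tr}(H\Sigma)\,d\nu+\int\sum_{i:h_i=0}V_{ii}\,d\nu'.
$$

Comparison with (12) forces $V_{ii}=0$ when $h_i=0$, and it forces $\operatorname{tr}\Lambda(Z)=\lim G/\eta$. Thus no mass escapes to infinity, $\Lambda_\eta\to\Lambda$ weakly, and $\Lambda$ is supported on $Z$. Testing against $\min(1,\|\nabla f\|)$ proves the first claim.

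When $h_i<0$, nonnegativity forces $V_{ii}=p\Sigma_{ii}=0$. Let $H_+$ be the positive part of $H$, with eigenvalues $h_i^+$. A positive semidefinite matrix vanishes on any row whose diagonal entry is zero. We conclude that $H\Sigma=H_+\Sigma$ holds $\nu$-almost everywhere, and that $d\Lambda=V^0d\nu$, where

$$
V^0_{ij}=\frac{h_i^+h_j^+}{h_i^++h_j^+}\,\Sigma_{ij},\qquad 0/0:=0 .
$$

*Step 4: comparing $P$ and $Q$.* We now have

$$
P\to P_0=\int\operatorname{tr}(MV^0)\,d\nu,\qquad Q\to Q_0=\tfrac12\int\operatorname{tr}(H_+M\Sigma)\,d\nu .
$$

Since $\operatorname{tr}V^0=\frac12\operatorname{tr}(H_+\Sigma)$, Lemma 4(iii) gives

$$
Q_0\ge(1-1/r)\,\tfrac12\int m\operatorname{tr}(H_+\Sigma)\,d\nu\ge(1-1/r)P_0. \tag{14}
$$

For the other direction, put $Y_s=H_+e^{-sH_+}$. For $a,b\ge0$,

$$
\frac{a+b}4-\frac{ab}{a+b}=\frac12\int_0^\infty(ae^{-as}-be^{-bs})^2ds .
$$

Writing $[X,Y]=XY-YX$ and using the Frobenius inner product, this implies

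$$
\tfrac12\operatorname{tr}(H_+M\Sigma)-\operatorname{tr}(MV^0)=\tfrac12\int_0^\infty\big\langle[Y_s,M],[Y_s,\Sigma]\big\rangle\,ds .
$$

In a common eigenbasis of $M$ and $\Sigma$, the integrand equals $\sum_{i,j}(Y_s)_{ij}^2(m_i-m_j)(\lambda_i-\lambda_j)$. It is nonpositive by Lemma 4(iii), and it vanishes if $H$ commutes with $\Sigma$. Hence $Q_0\le P_0$, with equality in the commuting case.

Finally, $\operatorname{tr}(H_+\Sigma)=\operatorname{tr}(|H|\Sigma)$ holds $\nu$-almost everywhere, where $|H|=(H^2)^{1/2}$. By (14),

$$
P_0\ge Q_0\ge p_0:=\frac{1-1/r}{2\sigma}\min_Z\operatorname{tr}(|H|\Sigma).
$$

This is positive by Assumption 3(c) and compactness. ∎

### A.2 Proof of Theorem 1

The case $k=0$ is unbiasedness, so let $k\ge1$. By (10) and Lemma 1,

$$
\bar{\mathbb E}\langle a_t,a_{t-k}\rangle=G+O(k\eta^{3/2}).
$$

Next, $\mathbb E\langle a_{t-k},\xi_{t-k}\rangle=0$. For $j\ne k$, we also have $\mathbb E[\xi_{t-j}^\top H(x_{t-k})\xi_{t-k}]=0$, by conditioning on $\mathcal F_{t-\min(j,k)}$. Lemma 3, followed by (10) and (11), gives

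$$
\begin{aligned}
\bar{\mathbb E}\langle a_t,\xi_{t-k}\rangle&=-\eta(1-\mu^k)\,\bar{\mathbb E}\operatorname{tr}(H\Sigma)(x_{t-k})+O(k^2\eta^{3/2})\\
&=-2(1-\mu^k)(G-D)+O(k^2\kappa).
\end{aligned}
$$

Adding the two displays proves (5). Multiply (5) by $w_k$ and sum to obtain the first filter identity. The lags $k>T/2$ contribute only $O(q^{T/2})$.

Finally, $\|d_t^w-\sum_kw_k\xi_{t-k}\|_*=O(\sqrt\eta)$. The $\xi_t$ are orthogonal in $L^2$, and $\bar{\mathbb E}\|\xi_{t-k}\|^2=\bar{\mathbb E}\operatorname{tr}\Sigma(x_t)+O(k/T)$. This gives the second filter identity. ∎

### A.3 Proof of Theorem 2

Let $K=\lceil\log^2(1/\eta)\rceil$ and $s=t-K$. Put

$$
\omega=\Big(\sum_{k\le K}w_k^2\Big)^{1/2},\qquad \alpha=\frac1\omega\sum_{k\le K}w_k,\qquad z_t=\frac{A(x_s)}\omega\sum_{k\le K}w_k\zeta_{t-k}.
$$

Given $\mathcal F_s$, the vector $z_t$ has law $N(0,\Sigma(x_s))$.

*Step 1: freeze the model.* Define

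$$
\tilde d_t=\sum_{k\le K}w_kg_{t-k}(x_s)=\omega(z_t+\alpha a_s),\qquad \tilde u_t=U(\tilde d_t).
$$

By (10) and the independence of $\ell_{t-k}$ from $\mathcal F_{t-k}$, we have $\|d_t^w-\tilde d_t\|_*=O(K\eta)$. Also,

$$
\|u_t^w-\tilde u_t\|\le2\min\big(1,\|d_t^w-\tilde d_t\|/\|\tilde d_t\|\big).
$$

Split according to whether $\|\tilde d_t\|\le\tau:=\eta^{2/5}$. Lemma 4(i) gives

$$
\|u_t^w-\tilde u_t\|_*^2\le C(\tau^3+K^2\eta^2/\tau^2)=o(\eta). \tag{15}
$$

Since $\|a_t\|_*=O(\sqrt\eta)$, it follows that

$$
\bar{\mathbb E}\langle a_t,u_t^w\rangle=\bar{\mathbb E}\langle a_s,\tilde u_t\rangle+\bar{\mathbb E}\langle a_t-a_s,\tilde u_t\rangle+o(\eta).
$$

*Step 2: the signal.* By Lemma 4(ii),

$$
\mathbb E[\langle a_s,\tilde u_t\rangle\mid\mathcal F_s]=\langle a_s,F_{x_s}(\alpha a_s)\rangle=\alpha\,a_s^\top M(x_s)a_s+O\big(\|a_s\|^2\min(1,\|a_s\|)\big).
$$

Lemma 5 and (10) give $\bar{\mathbb E}\langle a_s,\tilde u_t\rangle=\alpha\eta P+o(\eta)$.

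*Step 3: the feedback.* Apply Lemma 3 with $k=K$. Its remainder contributes $O(K^2\eta^{3/2})$.

For $j>K$, the vector $\xi_{t-j}$ is $\mathcal F_s$-measurable, while $\|\mathbb E[\tilde u_t\mid\mathcal F_s]\|\le C\|a_s\|$. These terms contribute $O(K\eta^{3/2})$ in total.

For $1\le j\le K$, replace $\xi_{t-j}$ by $A(x_s)\zeta_{t-j}$. By (10), the total cost is $O(K^2\eta^2)$. Gaussian regression gives

$$
\mathbb E[A(x_s)\zeta_{t-j}\mid z_t,\mathcal F_s]=(w_j/\omega)z_t .
$$

Hence, by Lemma 4(ii),

$$
\mathbb E\big[\tilde u_t^\top H(x_s)A(x_s)\zeta_{t-j}\mid\mathcal F_s\big]=\frac{w_j}\omega\big(\operatorname{tr}(HM\Sigma)(x_s)+O(\|a_s\|)\big).
$$

Summing over $j$ and using (10) yields

$$
\bar{\mathbb E}\langle a_t-a_s,\tilde u_t\rangle=-\frac{2\eta Q}\omega\sum_{j=1}^Kw_j(1-\mu^j)+o(\eta).
$$

Let $\chi$ be the point of $[1-1/r,1]$ nearest to $Q/P$, or let $\chi=1$ in the commuting case. Lemma 5 gives $Q=\chi P+o(1)$. Combining Steps 1–3 and using $K\to\infty$ proves

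$$
\bar{\mathbb E}\langle a_t,u_t^w\rangle=\eta P\,\Gamma_\chi(w)+o(\eta).
$$

*Step 4: the curvature.* Let $\phi(x)=\mathbb E[U(z)^\top H(x)U(z)]$ for $z\sim N(0,\Sigma(x))$, and let $R=\bar{\mathbb E}\phi(x_t)$. Then $|R|\le L$, and $R$ does not depend on $w$.

We have $\|\tilde u_t-U(z_t)\|\le2|\alpha|\|a_s\|/\|z_t\|$. Together with Lemma 4(i) and (15), this gives $\|u_t^w-U(z_t)\|_*=O(\sqrt\eta)$. Using (10),

$$
\bar{\mathbb E}\big[(u_t^w)^\top H(x_t)u_t^w\big]=R+O(\sqrt\eta).
$$

Taylor's formula now gives

$$
\mathcal G(w)=\rho\,\bar{\mathbb E}\langle a_t,u_t^w\rangle+\frac{\rho^2}2R+O(\rho^2\sqrt\eta+\rho^3).
$$

The remainder is $o(\rho\eta)$ because $\rho=o(\sqrt\eta)$. ∎

### A.4 Proof of Corollary 1

(i) If $\mu\le\mu_c$, then $1-2\chi(1-\mu^k)\le0$ for every $k\ge1$. Drop these terms from (6).

(ii) As a function of $1-\theta$, expression (7) equals 1 at zero. Its derivative there is $1-2\chi(1-\mu)>0$.

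(iii) The second factor of (7) is negative exactly when $(1-\theta)[1+(2\chi-1)(1-\mu)]>1$.

(iv) Put $y=(1-\mu)(2-\theta)/\theta$, which ranges over $[1-\mu,\infty)$. Then

$$
\Gamma_1=\sqrt{\frac y{1-\mu}}\left(\frac4{1+\mu+y}-1\right).
$$

Its derivative in $y$ has the sign of $4(1+\mu-y)-(1+\mu+y)^2$. This expression is strictly decreasing for $y>0$ and vanishes at $y^\star=2\sqrt{3+2\mu}-3-\mu$. We have $y^\star>1-\mu$ exactly when $\mu>1/2$. Substituting $y^\star$ into $\theta=2(1-\mu)/(1-\mu+y)$ gives $\theta^\star$. ∎

### A.5 Proof of Theorem 3

Put $\beta=1-\theta$, and extend the noise sequence to negative times. Consider the stationary Gaussian system

$$
\tilde x_{t+1}=(1-\eta)\tilde x_t-\eta\xi_t,\qquad \tilde g_t=\tilde x_t+\xi_t,\qquad \tilde d_t=\theta\sum_{k\ge0}\beta^k\tilde g_{t-k}.
$$

VASSO obeys $x_{t+1}=(1-\eta)x_t-\eta\xi_t-\eta\epsilon_t$. Therefore

$$
\|x_t-\tilde x_t\|\le\rho+(1-\eta)^t\|\tilde x_0\|,\qquad d_t-\tilde d_t=\theta\sum_{k=0}^t\beta^k(x_{t-k}-\tilde x_{t-k})-\beta^{t+1}\tilde d_{-1}.
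$$

For large $T$, we have $\min(\eta,\theta)\ge T^{-2/3}$. At $t=T-1$, both differences thus have $L^2$ norm at most $\rho+O(Te^{-T^{1/3}/2})=O(\eta)$.

The coordinates of $(\tilde x_t,\tilde d_t)$ are iid centered Gaussian pairs. Measure their covariances in units of $\sigma^2/n$. Then $\tilde x_t$ has variance $V_x=\eta/(2-\eta)$, the variance of $\tilde g_t$ is $2V_x/\eta$, and $\operatorname{Cov}(\tilde x_t,\tilde g_t)=V_x$. For $k\ge1$,

$$
\operatorname{Cov}(\tilde g_t,\tilde g_{t-k})=\operatorname{Cov}(\tilde x_t,\tilde g_{t-k})=(1-\eta)^{k-1}\big((1-\eta)V_x-\eta\big)=-(1-\eta)^{k-1}V_x .
$$

Summing geometric series gives the variance of $\tilde d_t$ and its covariance with $\tilde x_t$:

$$
V_d=\frac{2\theta^2V_x}{(2-\theta)\,\eta\,(\theta+\eta\beta)},\qquad V_{xd}=\theta V_x\Big(1-\frac\beta{\theta+\eta\beta}\Big). \tag{16}
$$

(i) As $\theta\to0$, (16) gives

$$
V_d\sim\frac{\theta^2}{2(\theta+\eta)},\qquad c:=\frac{V_{xd}}{\sqrt{V_xV_d}}\sim-\sqrt{\frac\eta{\eta+\theta}} .
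$$

By Chebyshev's inequality, the cosine between $\tilde x_t$ and $\tilde d_t$ is $c+O_{\mathbb P}(n^{-1/2})$. The coupling changes it by $O_{\mathbb P}(\eta/\sqrt{V_x}+\eta/\sqrt{V_d})$. Since $n^{-1/2}=O(\sqrt\eta)$, the total error divided by $|c|$ is

$$
O_{\mathbb P}\big(\sqrt{\eta+\theta}+\eta^{3/2}/\theta\big)=o_{\mathbb P}(1).
$$

For this quadratic,

$$
\mathcal R=\frac{\|x_t\|\cos\angle(x_t,d_t)+\rho/2}{\|x_t\|+\rho/2}=\cos\angle(x_t,d_t)+O_{\mathbb P}(\sqrt\eta).
$$

As $\sqrt\eta=o(|c|)$, we conclude that $\mathcal R/c\to1$ in probability.

(ii) A standard Gaussian vector $\zeta\in\mathbb R^n$ satisfies $\mathbb E\big|\|\zeta\|/\sqrt n-1\big|\le\sqrt{2/n}$. Combining this with the coupling and (4) gives

$$
\frac{\delta_t}{\rho\,\mathbb E\|x_t\|}=\Big|\sqrt{V_d/V_x}-1\Big|+o(1)\Big(1+\sqrt{V_d/V_x}\Big).
$$

This tends to zero exactly when $V_d/V_x\to1$.

By (16), $V_d/V_x\ge(\theta/\eta)^2/(1+\theta/\eta)$, and the two sides are asymptotically equal when $\theta/\eta$ is bounded. Hence $V_d/V_x\to1$ exactly when $\theta/\eta$ converges to the positive root $\varphi$ of $\varphi^2=1+\varphi$. In that case $\theta\to0$, and part (i) gives $\mathcal R\to-(1+\varphi)^{-1/2}=-1/\varphi$. ∎
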